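# One Shortcut per Query Puts Every Likely Destination within Polylogarithmic Distance

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Query recommendations can be viewed as shortcuts added to the query-flow graph, a Markov chain that models how users reformulate queries. Each query has room for few recommendations, and these must serve users with different starting points and different goals. We show that one per query keeps every likely goal close. In any absorbing Markov chain on $n$ states, each state can be given at most one new link, to a state reachable from it, so that for all pairs $v,t$ the distance from $v$ to $t$ becomes $O(\log n\cdot\log(n/p))$. Here $p>0$ is the probability that the walk from $v$ visits $t$. Thus Thorup's shortcut conjecture, which is false in general, holds in every digraph for the pairs that a given random walk connects with probability at least $2^{-\mathrm{polylog}\,n}$.

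The proof rests on a sharp fact about random forests. If each state of an acyclic chain keeps one random transition, the least number of other edges on a path from $v$ to $t$ is stochastically dominated by a Poisson variable of mean $\ln(1/p)$.

With polylogarithmically many links per query, all links can be drawn from sampled sessions. With $O(nB\log^2 n)$ links in total, $3(1+\log_B(1/p))$ steps suffice, and this bound extends to graphs with edge costs. We also show that the Markov assumption cannot be dropped, and that the dependence on $\log(1/p)$ is necessary up to logarithmic factors in $n$.

**Categories and Subject Descriptors**

H.3.3 [**Information Systems**]: Information Search and Retrieval; G.2.2 [**Discrete Mathematics**]: Graph Theory

## 1. INTRODUCTION

A search engine shows recommendations so that users can skip part of a long sequence of reformulations. Anagnostopoulos, Becchetti, Castillo and Gionis [3] made this precise. They model a session as a random walk on the query-flow graph [7], treat recommendations as at most $k$ shortcuts per node, and evaluate them over the entire session. Their objectives include the value of the last query and the length of the session. They close by asking how diversity can enter this framework.

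Diversity is what makes short sessions hard to obtain. If all users wanted the same query, we could link to it from everywhere. In fact, users who pass through one query go on to many destinations, and each wants her own. There are $n^2$ pairs of a start and a destination, but only $kn$ links. When the graph is a tree and all users start at the root, the theory of hotlinks bounds the session length by the entropy of the destination [20]. For general digraphs and many starts the outlook is poor. Hesse [14] constructed graphs in which any near-linear number of shortcuts leaves some pairs at polynomial distance.

We show that the Markov assumption of [3] removes this obstacle. Let $p=p(v,t)>0$ be the probability that a session started at $v$ visits $t$. Our results hold for every query-flow graph, however long its sessions are, and for all pairs simultaneously.

- First, **one link per query** suffices to reduce the distance from $v$ to $t$ to $O(\log n\cdot\log(n/p))$. Each link leads to a query that was already reachable from its origin (Theorem 5.4).
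- Second, $O(\log^3 n)$ links per query give distance $O(\log n\cdot\log(2/p))$, even if the links at a query must be drawn from a few random sessions continuing from it (Theorem 5.5).
- Last, for any integer $B\ge2$, a total of $O(nB\log^2 n)$ links gives distance at most $3(1+\log_B(1/p))$. With nonnegative edge costs, a route this short meets any cost budget that the walk meets with probability $p$ (Theorem 5.6). For $B\geq\log n$, the ratio $\log_B(1/p)$ is optimal in the worst case up to a constant factor (Theorem 5.1).

The probability $p$ is a sum over all paths from $v$ to $t$. It can be $1/n$ when every single path is exponentially unlikely, and this is the difficult case.

**Assumptions.** These are statements about distances. To read them as statements about sessions, we assume, as in hotlink assignment, that a user keeps her destination and takes a shortest route to it. This differs from the click model of [3], and we do not solve the multi-step problem posed there for arbitrary click probabilities.

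Some notion of relevance is also needed, since arbitrary links give any graph a small diameter. Reachability is the standard requirement for shortcuts, but it says nothing inside a strongly connected component. The second and third results therefore meet a stronger requirement, defined in Section 3.2. The first meets it on acyclic graphs.

**Applications.** For users who take shortest routes, one recommendation per query gives expected session length $O(\log n\cdot(1+H))$, where $H\le\ln n$ is the entropy of the destination given the start. This is within a factor $O(\log^2 n)$ of the optimum for every $k\ge1$. On acyclic graphs the construction needs only one sampled transition per query. It then also yields parallel and streaming algorithms that find all vertices a random walk is likely to visit.

**Roadmap.** Section 2 reviews earlier work. Sections 3 and 4 give the model and the problem. Section 5 presents the lower bounds and the algorithms, and Section 6 concludes. The longer proofs are in the appendix.

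## 2. PREVIOUS WORK

**Query recommendations.** We take the query-flow graph from [7] and the view of recommendations as a bounded number of shortcuts from [3]. Later work treats session-level recommendation as a Markov decision process [17]. These approaches optimize one given utility function. We ask for a single set of links that serves all destinations.

**Link optimization.** Bose et al. [8] proved an entropy lower bound for hotlink assignment. Kranakis, Krizanc and Shende [20] matched it up to a constant factor on bounded-degree trees with one root. Quicklink selection [9] works with explicit user trails. The paper [3] separates itself from these lines of work by using general graphs and a Markov model. Our results show that, at the cost of a logarithmic factor, the entropy bound survives the passage to general graphs and all starts. It does so for Markov users, and it fails for arbitrary trails.

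**Shortcut sets and hopsets.** Thorup [23] conjectured that every digraph with $m$ edges can be given polylogarithmic diameter by adding $m$ edges of its transitive closure. He proved this for planar digraphs [24], and Hesse [14] refuted it in general. A near-linear number of shortcuts achieves diameter $\tilde O(n^{1/3})$ [19]. With $O(n)$ added edges, diameter $\tilde\Omega(n^{1/4})$ can be unavoidable, as can $\tilde\Omega(n^{1/2})$ hops if exact distances must be preserved [6]. Bernstein et al. [4] propose to rescue the conjecture by allowing new vertices. We add no vertices, and instead give each pair its own bound. We are not aware of an earlier bound in terms of hitting probabilities. Our lower bound reuses the convex-set construction of [14, 16].

The closest technique is the heavy-edge decomposition of a DAG, as in [5]. If each node keeps its most likely edge, a path of probability $p$ contains at most $\log_2(1/p)$ other edges. Theorem 5.3 replaces the probability of one path by the total probability of all paths.

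**Sampling from Markov chains.** Storing walks from all nodes in a forest appears in [12], and stitching independent walk segments appears in [11]. We also use Wilson's theorem [25], Myers' jump pointers [21], random ranks as in Cohen [10], and Poisson collections of trajectories as in [22]. Advancing through levels of success probability is the idea of "go with the winners" [2]. A Poisson law of mean $\ln(1/p)$ is known for the number of rounds of idealized multilevel splitting [13]. Those methods simulate afresh for each target, whereas here one sample serves all pairs. Spectral sparsifiers of directed walks [1] preserve cut probabilities, which does not give a guarantee for each individual pair.

## 3. USER-BEHAVIOR MODEL

### 3.1 Query reformulation graph

Let $V$ be a set of $n\ge2$ queries. A user at $u$ submits $w$ next with probability $P(u,w)$, and ends the session with the remaining probability $P(u,\dagger)$. The *edges* are the pairs of queries with $P(u,w)>0$. We assume that every session ends with probability one.

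For $X\subseteq V$, let $p(u,X)$ be the probability that a session started at $u$ visits $X$, where $u$ itself counts as visited. We write $p(u,t)$ for $p(u,\{t\})$. Let $h_v(t)$ be the probability that $t$ is the last query of a session started at $v$, so that $h_v(t)\le p(v,t)$. We write $C(u)$ for the strongly connected component of $u$, and call it simply a *component*.

### 3.2 Query-recommendation model

A recommendation of $w$ at $u\neq w$ is a *link* $(u,w)$. Given a set $S$ of links, a *route* is a path made of edges and links, each of which counts as one *click*. Let $\mathrm{dist}_S(v,t)$ be the least number of clicks from $v$ to $t$. In our constructions, links from a query to itself are discarded.

We use two notions of relevance.

- A link $(u,w)$ is **forward** if $p(u,w)>0$.
- A random set of links is **$\lambda$-faithful** if, for every $u$ and every $X\subseteq V\setminus\{u\}$,
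$$\Pr[u\text{ has a link into }X]\le\lambda\,p(u,X).$$

Faithful links are forward with probability one. Moreover, a topic that sessions from $u$ rarely reach is unlikely to be recommended at $u$.

## 4. PROBLEM STATEMENT

**Shortcutting all pairs.** Given $P$ and a budget of links, either per query or in total, choose relevant links that make $\mathrm{dist}_S(v,t)$ small for all pairs at once, as a function of $p(v,t)$.

**Minimizing the session length.** Given also a distribution $\pi_0$ of initial queries and an integer $k\geq1$, choose at most $k$ forward links per query to minimize
$$L(S)=\sum_{v}\pi_0(v)\sum_t h_v(t)\bigl(1+\mathrm{dist}_S(v,t)\bigr).$$
Every user keeps her destination. Hence every utility that depends only on the last query keeps its expected value.

## 5. ALGORITHMS

### 5.1 Limits

We begin with what cannot be achieved.

THEOREM 5.1. *For all integers $k,\ell\ge1$ there is an acyclic query-flow graph with $n\le128k^3\ell^6$ queries that has the following properties.*

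*(a) For every set $S$ of at most $kn$ forward links, some pair has $p(v,t)=(4k\ell)^{-\ell}$ and $\mathrm{dist}_S(v,t)=\ell$.*

*(b) There is a distribution over paths of this graph in which each start has $4k\ell$ equally likely destinations, and for which every such $S$ leaves the expected distance from start to destination at least $\ell/2$.*

The proof is in Appendix A. The distance in (a) is at least $\ln(1/p)/\ln n$. It is at least $\frac14\log_k(1/p)$ when $k\ge\max\{2,\ell\}$. Part (b) concerns users who are not Markovian. Their destinations have entropy $O(\log n)$, and yet they need $\Omega((n/k^3)^{1/6})$ clicks on average.

### 5.2 One recommendation per query

A sampled session will usually miss an unlikely target. However, it often passes one edge away from a query whose prospects are much better. All our algorithms use this observation.

FACT 5.2. *Consider a Markov chain with countably many states, a set $T$ of states, and $0<y\le1$. Let $g(u)=p(u,T)$ and $D=\{w:g(w)\ge y\}$. Let $D^+$ consist of $D$ and all states with a transition into $D$. Then for every $u$,*
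$$p(u,D^+)\ge\min\{1,\,g(u)/y\}.$$

PROOF. Assume $u\notin D^+$. Since $T\subseteq D$, a walk from $u$ that visits $T$ must enter $D^+$. It first does so at a state outside $D$, where $g<y$. The strong Markov property gives $g(u)\le y\,p(u,D^+)$. $\square$

**The random forest.** Give each query $u$ a parent $F(u)\in V\cup\{\dagger\}$ as follows. Independently for each component $C$, choose the parents of its queries with probability proportional to $\prod_{u\in C}P(u,F(u))$, among all choices that create no cycle. The result is a forest made of edges of the graph. In an acyclic graph, each query simply samples one transition.

A *detour* is a move from $u$ to the head of any edge whose tail lies in $C(u)$. Let $\delta_F(v,t)$ be the least number of detours needed to go from $v$ to $C(t)$ when moves to a parent are free. In an acyclic graph, this is the least number of non-forest edges on a path from $v$ to $t$.

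THEOREM 5.3. *If $p=p(v,t)>0$, then $\delta_F(v,t)$ is stochastically dominated by a Poisson variable of mean $\ln(1/p)$. That is, for every integer $r\ge0$,*
$$\Pr[\delta_F(v,t)\le r]\ \ge\ p\sum_{i=0}^{r}\frac{(\ln(1/p))^i}{i!}.$$

The bound is sharp for all $p$ and $r$. Take a path of $\ell$ edges, each followed with probability $p^{1/\ell}$, the session ending otherwise. Between its endpoints, $\delta_F$ is binomial and tends to the Poisson law as $\ell\to\infty$.

The proof, in Appendix B, has two steps. If we could draw a new forest after each detour, Fact 5.2 would let each detour raise $\ln p(\cdot,C(t))$ by at least an exponential variable, until it reaches zero. A backward exploration from the target then shows that reusing a single forest gives exactly the same distribution of the number of detours.

It remains to make forest paths and components quick to cross. One link per query is enough for both.

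```
Algorithm Forest-Links
Require: transition probabilities P
 1: draw the random forest F
 2: color the queries at random with five colors
 3: on colors 1 and 2, place links that jump along the paths of F
 4: on colors 3, 4 and 5, place links that cross each component
```

Figure 1: One recommendation per query. Appendix B specifies steps 2–4.

THEOREM 5.4. *Algorithm* `Forest-Links` *gives each query at most one link, and all links are forward. For every pair with $p=p(v,t)>0$,*
$$\mathbf E[\mathrm{dist}_S(v,t)]=O(\log n\cdot\log(2/p)).$$
*With probability at least $1-1/n$, all such pairs simultaneously satisfy*
$$\mathrm{dist}_S(v,t)=O(\log n\cdot\log(n/p)).$$
*For rational $P$ the algorithm runs in expected polynomial time. If the graph is acyclic, $S$ is $1$-faithful.*

### 5.3 Recommendations drawn from sessions

On graphs with cycles, we obtain faithful links by storing a whole sampled session for every query. The sessions share most of their parts, so few links are needed. Appendix C gives two such constructions. The first respects a budget per query.

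THEOREM 5.5. *For every integer $2\le B\le n$ there is an $O(B\log^2n)$-faithful random set $S$ with the following properties, which hold with probability at least $1-1/n$. Every query has $O(B^2\log^3n)$ links, and every pair with $p=p(v,t)>0$ satisfies*
$$\mathrm{dist}_S(v,t)\le\bigl(2+\lceil\log_B2n\rceil\bigr)\bigl(1+\log_B(1/p)\bigr).$$

The second construction has a total budget, and it also respects costs. Give each edge a nonnegative cost. As is usual for hopsets, a link costs as much as the cheapest path between its endpoints. Let $q(v,t,b)$ be the probability that a session from $v$ visits $t$ having accumulated cost at most $b$. With zero costs, $q(v,t,0)=p(v,t)$.

THEOREM 5.6. *For every integer $B\ge2$ there is an $O(B\log n)$-faithful random set $S$ with the following properties, which hold with probability at least $1/2$. It has $O(nB\log^2n)$ links. For all $v,t,b$ with $q=q(v,t,b)>0$, there is a route from $v$ to $t$ of cost at most $b$ with at most*
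$$3\bigl(1+\log_B(1/q)\bigr)$$
*clicks.*

For example, for fixed $\alpha,c>0$, a total of $\tilde O(n^{1+\alpha})$ links puts all pairs with $p\ge n^{-c}$ within $3(1+c/\alpha)$ clicks. Both constructions simulate sessions, so their running time depends on the expected session length. Their guarantees do not.

### 5.4 Consequences

Let $H=\sum_v\pi_0(v)\sum_th_v(t)\ln(1/h_v(t))$, and let $\Delta$ be the largest out-degree of the graph.

COROLLARY 5.7. *Algorithm* `Forest-Links` *achieves $\mathbf E[L(S)]=O(\log n\cdot(1+H))=O(\log^2n)$. For every $k\ge1$, this is within a factor $O(\log n\cdot\log(2\Delta+2k))$ of the best assignment of $k$ links per query, even if the links of that assignment need not be forward.*

PROOF. The upper bound follows from Theorem 5.4 and $h_v(t)\le p(v,t)$. For the comparison we use the entropy argument of [8]. Let $S'$ have at most $k$ links per query. At most $(\Delta+k)^i$ queries are at distance $i$ from $v$, so
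$$\sum_t(2\Delta+2k)^{-1-\mathrm{dist}_{S'}(v,t)}\le1.$$
Gibbs' inequality gives $L(S')\ge H/\ln(2\Delta+2k)$. Also $L(S')\ge1$. $\square$

The next consequence concerns directed reachability, for which the known worst-case bounds on depth and passes are polynomial when work or memory is near-linear; see [15, 18].

COROLLARY 5.8. *Consider the simple random walk on a DAG, a source $v$, and a threshold $0<p_0\le1$. With probability at least $1-1/n$, one can find a set of vertices reachable from $v$ that contains every $t$ with $p(v,t)\ge p_0$. This takes near-linear work and depth $\mathrm{polylog}(n)\cdot\log(n/p_0)$ in parallel. On an edge stream it takes $O(n)$ words and $O(\log(n/p_0))$ passes.*

PROOF. Sample one outgoing edge of each vertex that has one. By Theorem 5.3 and the tail bound (2) in Appendix B, with the stated probability every such $t$ needs only $O(\log(n/p_0))$ detours. In parallel, link each vertex to its $2^i$-th ancestors by pointer jumping, and run breadth-first search for $O(\log n\cdot\log(n/p_0))$ levels. On a stream, sample the forest in the first pass. Then alternate between adding all forest ancestors of the reached set and using one pass to add its out-neighbors. $\square$

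## 6. CONCLUSIONS

In a query-flow graph, one forward link per query brings every destination within a distance proportional to the logarithm of its inverse probability, up to logarithmic factors. For users who take shortest routes, short sessions therefore require no loss in the diversity of destinations. Theorem 5.1 shows that this depends on the Markov assumption.

Three questions remain open. The first is whether $O(\log(n/p))$ clicks can be achieved with a constant number of forward links per query. The second is whether a constant number of faithful links per query suffices on graphs with cycles. The third is how much of the guarantee survives when users choose among recommendations using only local information.

## APPENDIX

## A. LOWER BOUNDS

PROOF OF THEOREM 5.1. Let $d=4k\ell$. The graph has layers $0,\dots,\ell$, each a copy of $\mathbb Z_{\ell d}\times\mathbb Z_{\ell d^2}$. From a point $x$, the user moves to $x+(i,i^2)$ in the next layer, with $i$ uniform in $\{0,\dots,d-1\}$. Sessions end in the last layer. Each layer has $W=\ell^2d^3$ queries, so $n=(\ell+1)W\le128k^3\ell^6$.

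Call a path from the first layer to the last *straight* if it uses the same $i$ at every step. There are $Wd$ straight paths. Two distinct queries lie on at most one of them, because their layers and first coordinates determine $i$.

A straight path is the only path between its endpoints. Indeed, suppose that steps $i_1,\dots,i_\ell$ join the same endpoints. The sums involved are smaller than the moduli, so $\sum_s i_s=\ell i$ and $\sum_s i_s^2=\ell i^2$ as integers. Hence $\sum_s(i_s-i)^2=0$.

A forward link can be expanded into a path. So if it is used on a route between the endpoints of a straight path, both its ends lie on that straight path. Each link therefore helps at most one straight path. Since $|S|\le kn\le Wd/2$, at least half of the straight paths have endpoints at distance $\ell$. Each of these pairs has probability $d^{-\ell}$, which proves (a). For (b), choose a straight path uniformly at random. $\square$

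## B. ONE RECOMMENDATION PER QUERY

We use two published results.

- **Wilson's theorem [25].** For the distribution of parents in Section 5.2, the forest path from $u$ until it leaves $C(u)$ has the law of the loop erasure of a session from $u$ run until it leaves $C(u)$. In particular, the two have the same exit distribution.
- **Jump pointers [21].** In a rooted forest with at most $n$ nodes, each node can be given one pointer to an ancestor so that any ancestor of a node is reached from it by $O(\log n)$ parent edges and pointers.

PROOF OF THEOREM 5.3. Let $f(u)\in V\cup\{\dagger\}$ be the first point outside $C(u)$ on the forest path from $u$. The restrictions of $f$ to different components are independent. The *orbit* $u,f(u),f(f(u)),\dots$ meets each component at most once and ends at $\dagger$. By Wilson's theorem, it has the law of a session from $u$ observed at its start and whenever it changes component. Call this Markov chain $P^*$. Every transition of $P^*$ between queries is a detour.

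Let $T=C(t)$ and $g(u)=p(u,T)$. Since $T$ is a component, $g(u)$ is also the probability that the orbit of $u$ meets $T$.

For $Z\subseteq V$, let $\mathrm{cl}_f(Z)$ be the set of queries whose orbit meets $Z$. Let $N(Z)$ consist of $Z$ and all queries with a detour into $Z$. The set $N(Z)$ is a union of components, because a component with more than one query has an edge into each of its members. Define
$$Z_0=\mathrm{cl}_f(T),\qquad Z_r=\mathrm{cl}_f(N(Z_{r-1})).$$
If $v\in Z_r$, then $\delta_F(v,t)\le r$.

*Step 1: one forest behaves like many.* Let $f_0,f_1,\dots$ be independent copies of $f$, and define
$$Z'_0=\mathrm{cl}_{f_0}(T),\qquad Z'_r=\mathrm{cl}_{f_r}(N(Z'_{r-1})).$$
We claim that $(Z_0,\dots,Z_r)$ and $(Z'_0,\dots,Z'_r)$ have the same distribution.

Let $A\subseteq Z\subseteq V$. Since every orbit ends at $\dagger$, we have $\mathrm{cl}_f(A)=Z$ if and only if
$$f(u)\in Z\ \text{ for all }u\in Z\setminus A,\qquad f(u)\notin Z\ \text{ for all }u\in V\setminus Z.$$
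The second condition holds automatically for $u\notin N(Z)$. Hence the event $\{\mathrm{cl}_f(A)=Z\}$ depends only on the values of $f$ on $N(Z)\setminus A$.

Fix sets $z_0,\dots,z_r$, and put $A_0=T$ and $A_{i+1}=N(z_i)$. We may assume $A_i\subseteq z_i$ for all $i\le r$, since otherwise neither sequence can take these values. Then $A_0\subseteq A_1\subseteq\cdots$ are unions of components. The event $\{\mathrm{cl}_f(A_i)=z_i\}$ depends only on $f$ restricted to $A_{i+1}\setminus A_i$. These sets are disjoint unions of components, so the events are independent. Therefore
$$\Pr[Z_0=z_0,\dots,Z_r=z_r]=\prod_{i=0}^r\Pr[\mathrm{cl}_f(A_i)=z_i].$$
The right side is also the probability that $Z'_i=z_i$ for all $i\le r$. This proves the claim.

*Step 2: independent forests.* For $0<y\le1$ let
$$\psi_r(y)=y\sum_{i=0}^r\frac{(\ln(1/y))^i}{i!},$$
and let $\psi_r(0)=0$. For $y>0$ this is the probability that a Poisson variable of mean $\ln(1/y)$ is at most $r$. So $\psi_r$ is nondecreasing and $\psi_r(1)=1$. We prove by induction on $r$ that, for all $u$,
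$$\Pr[u\in Z'_r]\ge\psi_r(g(u)).\tag{1}$$
For $r=0$, both sides equal $g(u)$.

Let $r\ge1$ and $\gamma=g(u)>0$. Consider the queries on the $f_r$-orbit of $u$, together with all queries one detour away from this orbit. Choose $w$ among them to maximize $g$, breaking ties by a fixed order. The choice depends only on $f_r$, which is independent of $Z'_{r-1}$. If $w\in Z'_{r-1}$, the orbit meets $N(Z'_{r-1})$, and so $u\in Z'_r$. By induction,
$$\Pr[u\in Z'_r]\ge\mathbf E[\psi_{r-1}(g(w))].$$

Fact 5.2, applied to $P^*$, gives $\Pr[g(w)\ge y]\ge\min\{1,\gamma/y\}$ for $0<y\le1$. Thus $g(w)$ stochastically dominates the variable with density $\gamma/y^2$ on $(\gamma,1)$ and an atom of mass $\gamma$ at $1$. It follows that
$$\begin{aligned}
\Pr[u\in Z'_r]&\ge\gamma+\int_\gamma^1\frac{\gamma}{y^2}\,\psi_{r-1}(y)\,dy\\
&=\gamma+\gamma\sum_{i=0}^{r-1}\frac{(\ln(1/\gamma))^{i+1}}{(i+1)!}=\psi_r(\gamma).
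\end{aligned}$$
This proves (1). The theorem follows from Step 1 and $g(v)\ge p(v,t)$. $\square$

A Poisson variable $X$ of mean $\mu$ has $\mathbf E[e^X]=e^{(e-1)\mu}\le e^{2\mu}$. Hence
$$\Pr[X\ge2\mu+s]\le e^{-s}.\tag{2}$$

PROOF OF THEOREM 5.4. Fix $F$. In each component choose a root, a spanning tree directed toward the root (the *in-tree*), and a spanning tree directed away from it (the *out-tree*), both made of edges of the graph.

*The coloring.* Color the queries independently and uniformly with $1,\dots,5$. A *stop* is a query of color 1 whose parent in $F$ has color 2. A *hub* is a query of color 4 with a child of color 5 in the out-tree. For each hub, designate one such child. Distinct hubs have distinct designated children.

Let $M=\lceil c\ln n\rceil$. Call the coloring *good* if every directed path of $M$ queries contains

- a stop, when the path lies in $F$;
- a query of color 3, when it lies in an in-tree;
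- a hub, when it lies in an out-tree.

There are at most $3n$ such paths, since each is determined by its type and one endpoint. Each contains $\lfloor M/2\rfloor$ disjoint consecutive pairs, so it fails with probability at most $(24/25)^{\lfloor M/2\rfloor}$. For a large enough constant $c$, the coloring is good with probability at least $1/2$. Recolor until it is good.

*Links along the forest.* The stops form a forest in which the parent of a stop is the nearest stop above it in $F$. Give each stop its jump pointer in this forest. Give each query of color 2 a link to the nearest stop above it, if there is one. A stop then reaches its parent stop in two clicks.

To go from $u$ to an ancestor $w$ in $F$, we walk along edges if the path has fewer than $M$ queries. Otherwise we walk to the first stop on the path, use parent stops and jump pointers to reach the last one, and walk to $w$. This takes $O(\log n)$ clicks.

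*Links inside components.* Each query of color 3 links to the root of its component. Every query therefore reaches its root in at most $M$ clicks.

Number the hubs of a component $x_1,x_2,\dots$, with $x_1$ of least depth in the out-tree. Link $x_i$ to $x_{2i}$, and link its designated child to $x_{2i+1}$, whenever these exist. Every hub is then within $O(\log n)$ clicks of $x_1$.

A query $w$ of depth less than $M$ is reached from the root along edges. If $w$ is deeper, then $x_1$ has depth less than $M$, and some hub lies fewer than $M$ edges above $w$. We go from the root to $x_1$, then to this hub, then to $w$. Thus any two queries of a component are within $O(\log n)$ clicks, and so every detour takes $O(\log n)$ clicks.

*Conclusion.* Each color has one role, so each query has at most one link. Each link leads to an ancestor in $F$ or stays inside a component, so it is forward. For every pair with $p(v,t)>0$ we have shown that
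$$\mathrm{dist}_S(v,t)=O\bigl(\log n\cdot(1+\delta_F(v,t))\bigr).$$
Theorem 5.3 gives $\mathbf E[\delta_F(v,t)]\le\ln(1/p)$. By (2) and a union bound, with probability at least $1-1/n$ all pairs have $\delta_F(v,t)\le2\ln(1/p)+3\ln n$.

In an acyclic graph, the link at $u$ leads to an ancestor of $u$, and the forest path from $u$ is distributed as a session. So $S$ is $1$-faithful.

Finally, by the matrix-tree theorem, the total weight of the forests with some parents fixed is a determinant. The parents can therefore be drawn one at a time in expected polynomial time. $\square$

## C. RECOMMENDATIONS DRAWN FROM SESSIONS

A *cover of depth $h$* is a random set of links together with a random session $\sigma_u$ for each query $u$, subject to two conditions.

1. Each $\sigma_u$ is distributed as a session from $u$. The sessions of different queries may be dependent.
2. Each query $x$ on $\sigma_u$ is reached from $u$ by at most $h$ links, whose total cost is at most the cost of $\sigma_u$ up to its first visit to $x$.

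LEMMA C.1. *Let $S$ be the union of $R=\lceil5B\ln n\rceil$ independent covers of depth $h$. With probability at least $1-n^{-2}$, for all $v,t,b$ with $q=q(v,t,b)>0$ there is a route from $v$ to $t$ of cost at most $b$ with at most $(h+1)(1+\log_B(1/q))$ clicks.*

PROOF. Fix $t$. For $i\ge1$, let $\beta_i(u)$ be the least $b$ with $q(u,t,b)\ge B^{-i}$, or $\infty$ if there is none. The minimum is attained because $q$ is nondecreasing and right-continuous in $b$. Put $\beta_0(t)=0$, and $\beta_0(u)=\infty$ for $u\ne t$.

Suppose $i\geq1$ and $b=\beta_i(u)<\infty$. We claim that, with probability at least $1/B$, one cover provides a route of at most $h+1$ clicks from $u$ to some $w$, at cost at most $b-\beta_{i-1}(w)$.

For $i=1$, the session $\sigma_u$ visits $t$ within cost $b$ with probability at least $1/B$, and we take $w=t$.

For $i\ge2$, consider the Markov chain on pairs $(x,s)$, where $x$ is the current query and $s$ the accumulated cost. Its target set is $\{(t,s):s\le b\}$, so $g(x,s)=q(x,t,b-s)$ and $g(u,0)\ge B^{-i}$. Apply Fact 5.2 with $y=B^{-(i-1)}$. With probability at least $1/B$, the session $\sigma_u$ visits a pair $(x,s)$ that equals, or has a transition to, a pair $(w,s')$ with $\beta_{i-1}(w)\le b-s'$. The cover reaches $x$ in at most $h$ clicks at cost at most $s$. At most one more edge reaches $w$. This proves the claim.

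All $R$ covers fail for a given triple $(u,t,i)$ with probability at most $(1-1/B)^R\le n^{-5}$. So with probability at least $1-n^{-2}$, the route exists for every triple with $1\le i\le n$ and $\beta_i(u)<\infty$. In that case, induction on $i$ gives a route from $u$ to $t$ of cost at most $\beta_i(u)$ with at most $(h+1)i$ clicks.

Given $v,t,b$, take $i=\max\{1,\lceil\log_B(1/q)\rceil\}$. Then $\beta_i(v)\le b$ and $i\le1+\log_B(1/q)$. If $i\le n$ we are done. If $i>n$, a cheapest path from $v$ to $t$ has cost at most $b$ and can be chosen with fewer than $n$ edges, which suffices. $\square$

PROOF OF THEOREM 5.6. We construct a cover of depth 2. Rank the queries by a uniformly random permutation. Independently, each query $u$ draws a session. The *piece* of $u$ is this session up to its first query of higher rank, or the entire session if there is none.

Build $\sigma_u$ by following the piece of $u_0=u$ to a higher-ranked query $u_1$, then the piece of $u_1$ to $u_2$, and so on until the session ends. Ranks increase, so no piece is used twice. By the strong Markov property, $\sigma_u$ is distributed as a session from $u$, conditionally on the ranks. In particular, $\sigma_u$ is independent of the ranks.

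Link $u$ to every query in its piece and to $u_1,u_2,\dots$. A query first visited in the piece of $u_j$ is reached from $u$ through $u_j$ in at most two links. These cost no more than the corresponding parts of $\sigma_u$. Hence this is a cover of depth 2.

To count the links, list the distinct queries of $\sigma_u$ in order of first visit as $x_1=u,x_2,\dots$. For $i\ge2$, the query $x_i$ lies in the piece of $u$ exactly when $u$ has the highest rank among $x_1,\dots,x_{i-1}$. This has probability $1/(i-1)$. The query $x_i$ is one of the $u_j$ exactly when it has the highest rank among $x_1,\dots,x_i$. This has probability $1/i$. So $u$ has at most $2(1+\ln n)$ links in expectation.

Take $R$ independent covers. By Markov's inequality, they have at most $8Rn(1+\ln n)$ links with probability at least $3/4$. Lemma C.1 fails with probability at most $n^{-2}\le1/4$. In each cover, all links at $u$ lead to queries of $\sigma_u$, so the union is $R$-faithful. $\square$

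PROOF OF THEOREM 5.5. Set all costs to zero. We construct a cover of depth $h=1+\lceil\log_B2n\rceil$.

*Sampling.* Let $m(u)=\sum_vp(v,u)$, so that $1\le m(u)\le n$. The *level* of $u$ is $\lfloor\log_2m(u)\rfloor$. Put $a=10\ln n$. Independently for each $j=0,\dots,\lfloor\log_2n\rfloor$ and each query $v$, draw a Poisson number of sessions from $v$, with mean $a2^{-j}$. Call these the *level-$j$ sessions*. A level-$j$ session is *assigned* to each query of level at most $j$ that it visits.

The number of level-$j$ sessions that visit $u$ is Poisson with mean $a\,m(u)2^{-j}$. Given this number, their continuations from the first visit to $u$ are distributed as independent sessions from $u$. When $j$ is the level of $u$, the mean lies in $[a,2a)$. Summing over this and all higher $j$, the number of sessions assigned to $u$ is Poisson with mean less than $4a$.

*The sessions of the cover.* Each query $u$ picks uniformly one of the sessions of its own level that visit it. The *piece* of $u$ is the part of that session from the first visit to $u$ up to the next query of higher level, or to the end. If there is no session to pick, call $u$ *exceptional*, and define its piece in the same way from a fresh session started at $u$.

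Build $\sigma_u$ by joining the pieces of $u_0=u,u_1,u_2,\dots$, where $u_{i+1}$ is the higher-level query at which the piece of $u_i$ stops. Levels increase along this sequence, and pieces of different levels are independent. Hence $\sigma_u$ is distributed as a session from $u$.

*The links.* There are three kinds.

1. Link $u$ to $u_1,u_2,\dots$. There are at most $\log_2n$ of these.
2. For each sampled session, list in order the first and the last occurrence of every query to which it is assigned. The list has at most $2n$ entries. Link each entry to the entries $cB^i$ positions later, for all integers $1\le c<B$ and $i\ge0$. Writing the offset in base $B$, any later entry is reached in at most $\lceil\log_B2n\rceil$ links.
3. If $u$ is exceptional, link it to every query in its piece.

Let $x$ be a query on $\sigma_u$ other than $u_0,u_1,\dots$. It lies in the piece of some $u_i$, and its level is at most that of $u_i$. If $u_i$ is exceptional, it links to $x$. Otherwise the session picked by $u_i$ is assigned to both queries, and the last occurrence of $x$ in it follows the first occurrence of $u_i$. In both cases $x$ is within $h$ links of $u$. So this is a cover of depth $h$.

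*The union of $R$ covers.* In one cover, a given query is exceptional with probability at most $e^{-a}$. By (2), it has more than $9a$ assigned sessions with probability at most $e^{-a}$. Since $B\le n$, we have $R\le3n^2$. Thus neither event occurs for any query in any cover, except with probability at most $6n^3e^{-a}\le1/(2n)$. Each query then has at most
$$R\bigl(\log_2n+18aB\lceil\log_B2n\rceil\bigr)=O(B^2\log^3n)$$
links. Lemma C.1 gives the distance bound, and it fails with probability at most $n^{-2}\le1/(2n)$.

In one cover, every link at $u$ leads either into $\sigma_u$ or into the continuation of a session assigned to $u$. The expected number of these sessions and continuations that visit a set $X$ is at most $(1+4a)\,p(u,X)$. The union is therefore $R(1+4a)$-faithful, and $R(1+4a)=O(B\log^2n)$. $\square$
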